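# On the size of semidefinite relaxations of nonconvex quadratic programs with two quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Quadratic programs over a set given by one quadratic constraint have a small exact semidefinite formulation that does not depend on the objective. We study the cost of a second constraint. For the intersection of a ball in $\mathbb R^n$ with one arbitrary quadratic constraint, which includes the two-trust-region problem, we prove that there is an objective-independent semidefinite relaxation of size $\exp(O(\log^{12}(n/\varepsilon)))$. Here $\varepsilon$ is an additive tolerance on the normalized objective and constraint. For the unit solutions of any two homogeneous quadratic equations, we bound the size from above and below in terms of the inertia of their pencil. The two bounds characterize the families with relaxations of quasi-polynomial size. In particular, a product of two balls has such relaxations, whereas a product of three high-dimensional balls requires size $\varepsilon^{-\Theta(n)}$ once $\varepsilon$ is below a fixed negative power of $n$.

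**Keywords** Set-semidefinite cones · Semidefinite programming · CDT problem · Extension complexity

## 1 Introduction

Burer [8] expressed nonconvex quadratic programs over the nonnegative orthant as linear programs over the completely positive cone. Eichfelder and Povh [12] replaced the orthant by a general set $K\subseteq\mathbb R^n$ and obtained the dual set-semidefinite cone $C^*_{1\times K}$; the assumptions needed for this are given in the erratum [11]. For compact $K$ this cone is generated by

$$\operatorname{Feas}^+(K)=\operatorname{conv}\left\{\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^{\!\top}:x\in K\right\}.$$

If $K$ is given by one quadratic constraint, the reformulation is a semidefinite program of size $O(n)$ [12,25]. As noted in [12], this conclusion does not carry over to several constraints.

The basic case is the intersection of two ellipsoids, known as the CDT or two-trust-region problem. Each instance can be solved to high accuracy in polynomial time [5], but the algorithm gives no semidefinite description of $\operatorname{Feas}^+(K)$. The strengthened relaxations in [3,9,10] do not guarantee a prescribed accuracy $\varepsilon$. Grids and Lasserre's hierarchy [17] do, but the size bounds known to us are exponential in $n$ or in a power of $1/\varepsilon$.

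Our main result is that quasi-polynomial size suffices. We give one relaxation of the sphere that accepts any further quadratic equation as a single linear constraint (Theorem 8). It yields relaxations of the CDT problem of size $\exp(O(\log^{12}(n/\varepsilon)))$, with additive tolerance $\varepsilon$ on the normalized objective and second constraint (Corollary 14).

We also determine how far this extends. For the unit solutions of two homogeneous quadratic equations, let $r(\kappa)$ be the least number of eigenvalues $\le-\kappa$ of a normalized combination of the two forms. For small $\varepsilon$, the smallest relaxation of accuracy $\varepsilon$ has a size between

$$\varepsilon^{-c\min\{r(\varepsilon^{1/4}),\,\varepsilon^{-c}\}}\qquad\text{and}\qquad (n/\varepsilon)^{Cr(\varepsilon^3)}\exp\big(C\log^{12}(n/\varepsilon)\big),$$

where the lower bound assumes $r(\varepsilon^{1/4})\ge C$ (Theorem 12). All our bounds concern size with arbitrary real coefficients. We make no claim about the time needed to write the relaxations down.

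Scheiderer [24] showed that rescaled polynomials which are not sums of squares obstruct exact semidefinite representations. Our lower bound makes this obstruction quantitative. Its plan, to approximate positive semidefinite factors by sums of squares of low degree, is due to Lee, Raghavendra and Steurer [18]. That plan has recently given strong bounds for separable states [13], for constraint satisfaction and other combinatorial problems [16,21], and for matchings [20]. Those papers do not treat a bounded number of constraints, and we do not use their theorems.

### 1.1 Notation

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The unit sphere is $S$, and $\mathbb B$ is the trace-norm unit ball of symmetric matrices. A polynomial of degree at most two is identified with its homogenization and with the symmetric matrix of that form. The letters $c,C$ denote positive absolute constants that may change, and $\operatorname{poly}(\cdot)$ is an absolute polynomial bound. Throughout, $M\ge2$.

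A convex set has *size* at most $N$ if it is a linear image of a set given by linear equations and one linear matrix inequality of order $N$. Scalar inequalities count as diagonal blocks. The convex hull of $t$ images of bounded spectrahedra of order $N$ has size at most $t(N+1)$.

For symmetric $P_1,P_2$ put $P(x)=(x^\top P_1x,x^\top P_2x)$ and $P_\phi=\cos\phi\,P_1+\sin\phi\,P_2$. The pair is *normalized* if $\|P_\phi\|\le1$ for all $\phi$. Let

$$Z_\varepsilon=\{x\in S:|P(x)|\le\varepsilon\},\qquad r(\kappa)=\min_\phi\#\{\text{eigenvalues of }P_\phi\text{ that are }\le-\kappa\}.$$

**Definition 1** A convex set $\mathcal R$ of matrices of trace one is an *$\varepsilon$-relaxation* of $P$ if

$$\{xx^\top:x\in Z_0\}\subseteq\mathcal R\subseteq\operatorname{conv}\{xx^\top:x\in Z_\varepsilon\}+\varepsilon\mathbb B.$$

By separation, the second inclusion says that $\inf_{Y\in\mathcal R}\langle Q,Y\rangle\ge\min_{Z_\varepsilon}Q-\varepsilon$ for all forms with $\|Q\|\le1$.

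### 1.2 Technical preliminaries

We use four known results.

- **(TR)** If a quadratic $f$ is nonnegative on $S$, then $f-\lambda(1-|y|^2)\ge0$ on $\mathbb R^n$ for some $\lambda\in\mathbb R$ [19].
- **(Br)** The image of the unit sphere of a space of dimension at least three under two quadratic forms is convex [6].
- **(FR)** A positive semidefinite operator-valued trigonometric polynomial $T$ of degree $d$ equals $L^*L$, where $L(\theta)=\sum_{j=0}^dL_je^{ij\theta}$ is outer and $L_0\succeq0$ [23]. If $T\succeq I$, then $L^{-1}$ has only nonnegative frequencies, $\|L^{-1}\|\le1$ and $L_0\succeq I$.
- **(Fa)** If $\mathcal R$ has size $N$, there is a Borel map $B$ from $\mathcal R$ to the positive semidefinite matrices of order $N+1$ such that every affine function nonnegative on $\mathcal R$ equals $\langle A,B(\cdot)\rangle$ for some $A\succeq0$. This is the factorization theorem [14], with the lifts of points chosen semialgebraically.

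**Lemma 2** *Let $Z_0\neq\emptyset$ and $0<\varepsilon\le1$. If $\|Q\|\le1$ and $Q'=Q-(\min_{Z_\varepsilon}Q)I$, then*

$$Q'(x)+2\varepsilon^{-1}|P(x)|\ge0\quad\text{on }\mathbb R^n.\tag{1}$$

*If $\operatorname{tr}Y=1$, $Y\in\sum_jx^j(x^j)^\top+\frac{\varepsilon^2}4\mathbb B$ and $\sum_j|P(x^j)|\le\varepsilon^2/4$, then $Y$ lies in the outer set of Definition 1.*

*Proof* Since $\|Q'\|\le2$, (1) holds on $S$ and hence everywhere. It gives $\langle Q',Y\rangle\ge-\varepsilon^2/2-\varepsilon/2\ge-\varepsilon$. ∎

*Power series.* Let $f=\sum_jf_j$ be a power series in $y\in\mathbb R^n$ with values in a Hilbert space. Write $f_j(y)=F_jy^{\otimes j}$ with $\|F_j\|_2$ minimal, and put

$$[f]_\delta=\sum_j\delta^j\|F_j\|_2 .$$

This norm is complete. It satisfies $[\langle f,g\rangle]_\delta\le[f]_\delta[g]_\delta$, and $[fg]_\delta\le[f]_\delta[g]_\delta$ for scalar $f$. A quadratic has $[f]_1\le(3+\sqrt n)\|f\|$.

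*Pseudo-measures.* A *pseudo-measure* of degree $2k$ is a linear functional $\mathcal L$ on polynomials of degree at most $2k$ that is nonnegative on squares and vanishes on multiples of $1-|x|^2$. Its mass is $\mathcal L(1)$. By Cauchy–Schwarz, $|\mathcal L(p)|\le\mathcal L(1)$ for monomials $p$.

The product $\mathcal L\otimes\mathcal L'$, in variables $x,x'$, is nonnegative on squares of polynomials of degree at most $k$ in each group. Nonnegative binary forms are sums of squares. Hence any binary-form inequality of degree at most $k$ may be applied under $\mathcal L\otimes\mathcal L'$ to two polynomials of degree at most two in each group.

In particular, let $\mathcal L(1)=1$ and let $m\le k$ be even. On such polynomials, $\|f\|_{(m)}=(\mathcal L^{\otimes2}f^m)^{1/m}$ is a seminorm, by convexity of $t^m$. It does not increase when $f$ is replaced by its $\mathcal L$-average $\bar f$ in one or both groups, because $f^m\ge\bar f^m+m\bar f^{m-1}(f-\bar f)$.

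## 2 Semidefinite relaxations of two quadratic constraints

### 2.1 A certificate with small coefficients

We first obtain an S-lemma for two constraints whose multipliers are power series of polynomially bounded norm. The following lemma treats the multiplier of the sphere. Its proof combines the Fock-space Poisson kernel [22] with the principle that factorization preserves displacement structure [15].

**Lemma 3** *Let $F(\theta,y)$ be real, quadratic in $y$ and a trigonometric polynomial of degree $d$ in $\theta$. Suppose that $\|F(\theta,\cdot)\|\le M$ and $F\ge1$ on $\mathbb R\times S$. Then, for $|y|\le1/2$,*

$$F=\Big|\sum_{j=0}^de^{ij\theta}G_j(y)\Big|^2+(1-|y|^2)\sum_{|j|\le d}e^{ij\theta}H_j(y),$$

*where $[G_j]_{1/2},[H_j]_{1/2}\le\operatorname{poly}(n,d,M)$.*

*Proof* Let $\Pi$ and $J$ be the matrices of $1$ and $1-|y|^2$. By (TR), $F(\theta)\succeq\Pi+\lambda(\theta)J$, and the diagonal shows that $\lambda(\theta)\ge-M$. After adding $MJ$ to $F$ we may assume $\lambda(\theta)\ge0$ and $\|F\|\le2M$.

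Consider the Hilbert space with orthonormal basis $e_w$ indexed by the words in $1,\dots,n$. Our matrices act on the span of the words of length at most one. Put $R_ae_w=e_{wa}$ and $\Phi(X)=\sum_aR_aXR_a^*$. Then $\Phi$ is a $*$-endomorphism with $\Phi(I)=I-\Pi$. Define

$$T(\theta)=\sum_{j\ge0}\Phi^j(F(\theta)),\qquad\text{so that}\quad T=F+\Phi(T).$$

The $j$th term acts on words of lengths $j$ and $j+1$, so the sum converges strongly and $\|T\|\le4M$. We have $\sum_j\Phi^j(\Pi)=I$. Since $J=\Pi-\Phi(\Pi)$, also $\sum_j\Phi^j(J)=\Pi$. Thus $T\succeq I$. Take $L$ from (FR).

We claim that the coefficients of $E=L-\Phi(L)$ have Hilbert–Schmidt norm $\operatorname{poly}(n,d,M)$. Put $L'=\Phi(L)+\Pi$ and $X=L'L^{-1}$. Then

$$(X^*)^{-1}-X=(L'^*)^{-1}(F-\Pi)L^{-1}$$

has Hilbert–Schmidt norm at most $b=3M\sqrt{n+1}$. The frequencies of $X$ are nonnegative and those of $(X^*)^{-1}$ are nonpositive. Hence the Fourier coefficients satisfy $\|X_j\|_2\le b$ for $j\ge1$. Frequency zero gives

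$$\|L_0'^{-1}(L_0^2-L_0'^2)L_0^{-1}\|_2\le b.$$

From $L_0-L_0'=\int_0^\infty e^{-tL_0}(L_0^2-L_0'^2)e^{-tL_0'}dt$ we obtain $\|X_0-I\|_2\le2Mb$. The claim follows from $E=\Pi-(X-I)L$.

Let $k_y=\sum_wy^we_w$, $R=\sum_ay_aR_a$, $u=Lk_y$ and $g=Ek_y$. We have $R_a^*k_y=y_ak_y$ and $R^*R=|y|^2I$. Therefore $u=g+Ru$, while $T=F+\Phi(T)$ gives $|u|^2=F(\theta,y)+|Ru|^2$. With $v=(I-R^*)^{-1}g$ it follows that

$$\begin{aligned}F&=2\operatorname{Re}\langle u,g\rangle-|g|^2=2\operatorname{Re}\langle g,v\rangle-|g|^2=|v|^2-|R^*v|^2\\&=|v-RR^*v|^2+(1-|y|^2)|R^*v|^2.\end{aligned}$$

Finally, $[E_jk_y]_{1/2}\le2\|E_j\|_2$. Multiplication by $R^*$ has norm at most $1/2$ for $[\cdot]_{1/2}$, because $\sum_aR_aR_a^*\preceq I$. Multiplication by $R$ has norm at most $\sqrt n/2$. The bounds follow. ∎

Next we show that the multiplier of the second constraint can be kept constant on the members of an analytic family of hyperplanes. The configuration of two Lagrangian minimizers with which the proof starts is that of Ai and Zhang [1].

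**Lemma 4** *Let $n\ge2$, and let $Q,q$ be quadratics with $Q+|q|>0$ on $S$. After a rotation, there are real affine functions $\mu(s)$ and $t_j(y)$ with $t_0=y_1$, $t_1(0)=1$ and $\|t_j\|\le C^j$ such that $\tau_s=\sum_js^jt_j$ satisfies, for real $|s|\le c$,*

$$|\mu(s)|\le1,\qquad Q-\mu(s)q\ge0\ \text{ on }\{y\in S:\tau_s(y)=0\}.$$

*Proof* Let $\mu_0$ maximize $\min_S(Q-\mu q)$ over $[-1,1]$. If the maximum is nonnegative, take $\mu=\mu_0$ and $\tau_s=y_1+s$. Otherwise call it $-g<0$.

At a minimizer we have $q\ne0$. If $q>0$ at all minimizers, decreasing $\mu$ increases the minimum, so $\mu_0=-1$. This contradicts $Q+|q|>0$. The other sign is excluded in the same way. Thus there are minimizers $y^\pm$ with $\pm q(y^\pm)>0$. Rotate $y^+-y^-$ onto the positive first axis.

*Normalization.* By (TR), $Q-\mu_0q+g$ agrees on $S$ with a globally nonnegative quadratic $D$. Since $D(y^\pm)=0$, it does not depend on $y_1$. Homogenize, and put $z=(y_0,y_2,\dots,y_n)$,

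$$A(z)=D-gy_0^2,\qquad B(z)=y_0^2-y_2^2-\dots-y_n^2,\qquad p=y_1^2-B(z).$$

After subtracting a multiple of $p$, we have $q=2y_1\ell(z)+W(z)$ with $\ell$ linear.

The convex set $\{A\le0,\ y_0=1\}$ has the common projection of $y^\pm$ in its interior. It lies in the open unit ball. Otherwise a segment in it would lift to a path in $S$ from $y^+$ to $y^-$ with $Q-\mu_0q\le0$, and $q$ cannot vanish on such a path. So this set is an ellipsoid. On the cone $\mathcal E$ over it, with the origin removed, connectedness gives $\pm q(\pm\sqrt{B(z)},z)>0$. That is,

$$B>0\quad\text{and}\quad|W|<2\sqrt B\,\ell\quad\text{on }\mathcal E.$$

In particular $\ell>0$ on $\mathcal E$. After dividing $A$ and $q$ by positive numbers $\alpha$ and $\beta$, we can therefore choose linear coordinates $z=(w_0,w)$ with

$$A=|w|^2-w_0^2,\qquad\ell=w_0,\qquad B(f)=1\ \text{ for }f=(1,0).$$

As $\sqrt B$ is concave on $\mathcal E$, both $B(1,w)$ and $|W(1,w)|$ are at most 4 for $|w|\le1$. Thus $B$ and $W$ have norm $O(1)$ in these coordinates.

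*The hyperplanes.* By the contraction principle, the system

$$(A-sW+\lambda B)\eta=s\ell,\qquad\lambda=-s\ell(\eta)$$

has a holomorphic solution for $|s|\le c$, real for real $s$, with $\eta=-sf+O(s^2)$ and $\lambda=O(s^2)$. The system says that $e=(1,\eta)$ lies in the kernel of $A-sq-\lambda p$. On $p=0$ this form equals, in the original scaling, $(Q-\mu(s)q)/\alpha$ with $\mu(s)=\mu_0+s\alpha/\beta$. Put

$$\tilde\tau_s=p(e,\cdot)=y_1-B(\eta,z).$$

For small $c$ and real $s$ we have $p(e)>0$, and $E_s=\{z:w_0=1,\ (A-sW+\lambda B)(z)\le0\}$ is an ellipsoid depending continuously on $s$. Let $\pi_sz$ be the projection of $(0,z)$ onto $\ker\tilde\tau_s$ along $e$. The nonzero points of $\ker\tilde\tau_s$ with $A-sq-\lambda p\le0$ are the nonzero multiples of the points of $\pi_sE_s$.

We claim that $p<0$ on $\pi_sE_s$. This holds for $s=0$. On any interval of parameters starting at $0$ on which $p\le0$ on $\pi_sE_s$, the nonzero points

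$$x^\pm=\pi_sz\pm\sqrt{-p(\pi_sz)/p(e)}\;e,\qquad z\in E_s,$$

satisfy $p=0$ and $Q-\mu(s)q\le0$. So $q(x^\pm)\neq0$, and $\pm q(x^\pm)>0$ by connectedness. At a first failure of the claim we would have $x^+=x^-$ for some $z$, which is impossible.

Hence $Q-\mu(s)q>0$ on $S\cap\ker\tilde\tau_s$. Moreover, $-|q|<Q\le\mu(s)q$ at $x^\pm$ gives $|\mu(s)|<1$.

It remains to rescale $s$. If a real vector $\xi$ has norm at most $1/2$ in the $w$-coordinates, then $f\pm\xi\in\mathcal E$. On the original unit ball this gives $|B(\xi,z)|\le B(f,z)\le2b$, where $b=y_0(f)\ge1$. By Cauchy's estimates, $\tau_s=\tilde\tau_{s/b}$ has the stated coefficients. ∎

**Lemma 5** *There is an absolute $\delta\in(0,1/2]$ with the following property. If $n\ge2$, $\|Q\|,\|q\|\le M$ and $Q+|q|\ge3$ on $S$, then, as power series,*

$$Q=|G|^2+H(1-|y|^2)+H'q,\qquad[G]_\delta,[H]_\delta,[H']_\delta\le\operatorname{poly}(n,M).$$

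*Proof* Apply Lemma 4 to $Q-2$. Decrease $c$ so that $|\tau_s-y_1|\le1/4$ on the unit ball for complex $|s|\le c$. For real $s$, each $y\in S$ is then within $O(|\tau_s(y)|)$ of $S\cap\{\tau_s=0\}$. Therefore $Q-\mu(s)q\ge2-C_1M|\tau_s|$ on $S$, with $C_1$ absolute.

Truncate $\tau_s$ to a polynomial $\hat\tau_s$ of degree $O(\log M)$ in $s$, with $C_1M|\tau_s-\hat\tau_s|\le1/2$ on $S$ for $|s|\le c/2$. Then

$$F(\theta,y)=Q-\mu(s)q+(C_1M\hat\tau_s)^2,\qquad s=\tfrac c2\sin\theta,$$

is at least 1 on $\mathbb R\times S$. Lemma 3 applies with $d=O(\log M)$.

For small absolute $\delta$, the map $s\mapsto s-\hat\tau_s=-y_1-s(t_1-1)-s^2t_2-\cdots$ is a contraction on the real series with zero constant term and $[s]_\delta\le2\delta$. Its fixed point solves $\hat\tau_{s(y)}(y)=0$, and $\theta(y)=\arcsin(2s(y)/c)$ has $[\theta]_\delta\le1$. Substitute $\theta(y)$ in Lemma 3. The bounds survive because $[e^{ij\theta}]_\delta\le e^{d}=\operatorname{poly}(M)$. ∎

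### 2.2 A relaxation of quasi-polynomial size

The certificate can be truncated at logarithmic degree for pseudo-measures under which two independent points lie at an almost constant distance.

**Lemma 6** *There is an absolute $\zeta\in(0,1/100)$ with the following property. Let $n\ge2$, let $\mathcal L$ be a pseudo-measure of mass one and degree $2k$, and let $m$ be even with $C\log(nM)\le m\le k$. Suppose that $\big\||x-x'|^2-\sigma\big\|_{(m)}\le8\zeta\sigma$ for some $\sigma>0$, or that $\mathcal L^{\otimes2}|x-x'|^2\le3M^{-2}$. Then*

$$\mathcal L(Q)\ge-C/M-(nM)^C\mathcal L(q^2)\tag{2}$$

*for all quadratics with $\|Q\|,\|q\|\le M$ and $Q+|q|\ge0$ on $S$.*

*Proof* Put $o=\mathcal L(x)$ and $\rho^2=1-|o|^2=\frac12\mathcal L^{\otimes2}|x-x'|^2$. In the second case, $\mathcal L(Q)$ and $\mathcal L(q)$ differ from the values at $o/|o|$ by $O(M\rho^2)$. Then (2) follows from $|\mathcal L(q)|\le1/M+M\mathcal L(q^2)$.

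In the first case introduce affine coordinates

$$y=\rho^{-1}(I+oo^\top/\rho^2)^{1/2}(x-o),\qquad u=-\langle o,y\rangle,\qquad y_0=1+u.$$

With $\Delta=(1-\langle x,x'\rangle)/\rho^2-1$, direct calculation shows that $u$ is the average of $\Delta$ over $x'$, and that

$$\langle y,y'\rangle=u+u'+uu'-\Delta,\qquad y_0^2-|y|^2=(1-|x|^2)/\rho^2.$$

The hypothesis gives $|2\rho^2-\sigma|\le8\zeta\sigma$ and then $\|u\|_{(m)}\le\|\Delta\|_{(m)}\le24\zeta$. Consequently $\|\langle y,y'\rangle\|_{(m)}\le80\zeta$. Fix $\zeta$ by $80\zeta=(\delta/4)^2$. Since $|\mathcal L(y^{\otimes j})|^2=\mathcal L^{\otimes2}\langle y,y'\rangle^j$ and $t^j\le1+t^m$ for $j\le m$, we obtain

$$|\mathcal L(f)|\le2[f]_{\delta/4}\quad\text{for all polynomials }f(y)\text{ of degree at most }m.\tag{3}$$

Write $Q(x)=y_0^2\hat Q(y/y_0)$, and likewise for $q$. The linear map $(y_0,y)\mapsto(1,x)$ has norm $O(1)$ and preserves the cone over $S$. So $\hat Q,\hat q$ have norm $O(M)$, and $\hat Q+|\hat q|\ge0$ on $S$. Apply Lemma 5 to $3M\hat Q+3$ and $3M\hat q$. As $[1/y_0]_{\delta/2}\le2$, we have $[f(y/y_0)]_{\delta/2}\le[f]_\delta$. Hence

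$$Q+y_0^2/M=|G|^2+H(y_0^2-|y|^2)+H'q,$$

where all series have $[\cdot]_{\delta/2}\le\operatorname{poly}(n,M)$.

Truncate $G,H,H'$ at degree $m/2$. The difference between the two sides now has terms only of degrees in $(m/2,m]$. By (3) its value under $\mathcal L$ is at most $2^{-m/2}\operatorname{poly}(n,M)\le1/M$ in modulus. Under $\mathcal L$, the first term on the right is nonnegative and the second vanishes. The third is at least $-1/M-\operatorname{poly}(n,M)\mathcal L(q^2)$, by Cauchy–Schwarz and (3). Since $\mathcal L(y_0^2)=O(1)$, (2) follows. ∎

The next lemma is a version of the decomposition into dense clusters and a pseudo-random remainder used in nearest-neighbor search [2].

**Lemma 7** *Let $m\ge2$ be even and $\sigma_i=\sigma_0(1-\zeta^2)^{-i}$. Let $\nu$ be a finitely supported probability measure on a Euclidean ball of squared radius $\sigma_L/2$. There are $i\le L$ and a set $A$, with $\nu(A)\ge\zeta^{mL}$ and squared diameter at most $2\sigma_i$, such that either $i=0$, or the squared distance $b$ of two independent points of $\nu$ conditioned on $A$ satisfies $\mathbb E(b-\sigma_i)^m\le(4\zeta\sigma_i)^m$.*

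*Proof* Start with $i=L$. While $i>0$ and some ball of squared radius $\sigma_{i-1}/2$ contains at least a fraction $\zeta^m$ of the current set, intersect with that ball and decrease $i$.

Suppose we stop at $i>0$, in a ball centered at $0$ with $\rho^2=\sigma_i/2$. For $|v|\le\rho$, the cap $\langle v,s\rangle\ge\zeta\rho^2$ lies in the ball about $\zeta v$ of squared radius $(1-\zeta^2)\rho^2$. Thus, except with probability $4\zeta^m$, we have $|s|^2,|s'|^2\ge(1-\zeta^2)\rho^2$ and $|\langle s,s'\rangle|\le\zeta\rho^2$. In that event $|b-\sigma_i|\le2\zeta\sigma_i$, and always $|b-\sigma_i|\le\sigma_i$. ∎

We realize this decomposition inside a relaxation by conditioning, as in [4], but on random projections of $x$.

**Theorem 8** *For $n,M\ge2$ there is a set $\mathcal M$ of linear functionals of mass one on polynomials of degree at most four with the following properties. It is a linear image of a bounded spectrahedron of order $\exp(O(\log^{12}(nM)))$, and it contains the evaluations at all points of $S$. Every $\mathcal L\in\mathcal M$ satisfies (2) for all quadratics with $\|Q\|,\|q\|\le M$ and $Q+|q|\ge0$ on $S$.*

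*Proof* Let $\Lambda=\log(nM)$ and $\sigma_0=M^{-2}$. Choose $m,L,J=O(\Lambda)$ with $m$ as in Lemma 6, $\sigma_L\ge8n$ and $2^{3-J}\le\sigma_0$. Put $\pi_0=M^{-2}\zeta^{mL}$ and $\omega=\zeta/(16J)$. Choose an even $k=O(\Lambda^2)$ with $k\ge\max\{m,2\}$ and $(L+1)2^{-k}\le\pi_0M^{-2}$. Let $T=\lceil16k^3/\omega^2\rceil$.

*The projections.* Let $H$ have $T$ independent rows, uniform on the sphere of radius $\sqrt{n/T}$. Then $\|H\|\le\sqrt n$. For unit $d$, $|Hd|^2$ is an average of $T$ independent variables of mean one and $L^k$-norm at most $2k$. Symmetrization, Khintchine's inequality and rotation invariance give the polynomial identity

$$\mathbb E_H(|d|^2-|Hd|^2)^k=\omega_0^k|d|^{2k}\quad\text{with }0\le\omega_0\le\omega.\tag{4}$$

By Carathéodory's theorem, (4) also holds for a distribution on a set $\mathcal H$ of at most $n^{2k}+1$ such matrices. We use this distribution from now on.

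*The relaxation.* Let $\eta=\exp(-C\Lambda^3)$ with $C$ large. Let $\mathbf H$ range over $\mathcal H^J$, and let $\mathbf s=(s_1,\dots,s_J)$ range over the tuples with $s_j\in\eta\mathbb Z^T$ and $|s_j|\le2\sqrt n$. For each $(\mathbf H,\mathbf s)$ introduce a pseudo-measure $\mathcal L_{\mathbf H,\mathbf s}$ of degree $2k$, subject to:

(a) $|\mathcal L_{\mathbf H,\mathbf s}(p\cdot(H_jx-s_j)_i)|\le\eta\,\mathcal L_{\mathbf H,\mathbf s}(1)$ for all $i,j$ and all monomials $p$ of degree less than $2k$;

(b) for each $j$, the sum $\sum_{s_j}\mathcal L_{\mathbf H,\mathbf s}$ does not depend on $H_j$.

By (b), $\mathcal L=\sum_{\mathbf s}\mathcal L_{\mathbf H,\mathbf s}$ does not depend on $\mathbf H$. Require $\mathcal L(1)=1$, and let $\mathcal M$ consist of the restrictions of these $\mathcal L$ to degree four. Evaluation at $x\in S$ is obtained by rounding each $H_jx$. The logarithm of the size is $O(TJ\Lambda^3)=O(\Lambda^{12})$.

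*Distances are preserved at every scale.* Write

$$\mathbf Ef=\mathbb E_{\mathbf H}\sum_{\mathbf s,\mathbf s'}(\mathcal L_{\mathbf H,\mathbf s}\otimes\mathcal L_{\mathbf H,\mathbf s'})f,$$

with the $H_j$ independent. Put $a=|x-x'|^2$, $b_j=|s_j-s_j'|^2$ and $b=\frac1J\sum_jb_j$. Let $w$ be a $0/1$ function of $(s_i,s_i')_{i\neq j}$. Then

$$\mathbf E[w(a-b_j)^k]\le\omega^k\big(\mathbf E[wa^k]+\sigma_0^k\big).\tag{5}$$

Indeed, replacing $b_j$ by $|H_j(x-x')|^2$ changes $(a-b_j)^k$ by a combination of the entries of $H_jx-s_j$ and $H_jx'-s_j'$. The multipliers are polynomials whose coefficients have absolute sum $(nT)^{O(k)}$. By (a) the error is at most $\eta(nT)^{O(k)}\le(\omega\sigma_0)^k$. After the replacement, sum over $s_j,s_j'$ and use (b) and (4).

For $R\ge\sigma_0$ put $w_j=\prod_{i\le j}\mathbf 1_{b_i\le R}$ and $N_j=\mathbf E[w_ja^k]$. We have $N_0\le4^k$, because $4-a=|x+x'|^2$ modulo the sphere equations. From $a^k\le2^{k-1}(b_j^k+(a-b_j)^k)$ and (5),

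$$N_j\le(2R)^k+2^{-k}N_{j-1}.$$

So $N_{J-1}\le3(2R)^k$, and (5) gives $\mathbf E[w_{J-1}(a-b_J)^k]\le(4\omega R)^k$. The indices may be taken in any order, and $b\le t$ implies that all $b_i\le Jt$. By convexity,

$$\mathbf E[\mathbf 1_{b\le t}(a-b)^k]\le(4J\omega t)^k=(\zeta t/4)^k\quad\text{for all }t\ge\sigma_0.\tag{6}$$

*Decomposition.* For each $\mathbf H$, the masses $\mathcal L_{\mathbf H,\mathbf s}(1)$ define a probability measure $\nu$ on the points $\mathbf s/\sqrt J$, whose squared distance is $b$. Remove sets $A$ by Lemma 7 until the remaining mass is at most $M^{-2}$. Each has mass at least $\pi_0$ and a scale $\sigma\in\{\sigma_0,\dots,\sigma_L\}$. Call $A$ *good* if

$$\sum_{\mathbf s,\mathbf s'\in A}(\mathcal L_{\mathbf H,\mathbf s}\otimes\mathcal L_{\mathbf H,\mathbf s'})(a-b)^k\le\nu(A)^2(\zeta\sigma)^k.$$

Using (6) with $t=2\sigma$ at each scale gives $\mathbb E_{\mathbf H}\sum_{A\text{ not good}}\nu(A)^2\le(L+1)2^{-k}$. The sets that are not good therefore have expected total mass at most $M^{-2}$.

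For good $A$ put $\mathcal L_A=\nu(A)^{-1}\sum_{\mathbf s\in A}\mathcal L_{\mathbf H,\mathbf s}$. If $\sigma=\sigma_0$, then $\mathcal L_A^{\otimes2}a\le3\sigma_0$. Otherwise Lemma 7 and $t^m\le1+t^k$ give

$$\mathcal L_A^{\otimes2}(a-\sigma)^m\le2^{m-1}\big(2\zeta^m+(4\zeta)^m\big)\sigma^m\le(8\zeta\sigma)^m.$$

In both cases $\mathcal L_A$ satisfies (2) by Lemma 6. Every pseudo-measure is nonnegative on $q^2$, and its value on $Q$ is at least $-2M$ times its mass. Summing over all parts and averaging over $\mathbf H$ proves (2). ∎

### 2.3 A pair without small relaxations

For $w=(w_0,z,u)\in\mathbb R\times\mathbb R^3\times\mathbb R^2$ put $g_i(w)=w_0u_i-z_i^2+z_3^2$ for $i=1,2$. Let $\hat z=(1,z,z_1^2-z_3^2,z_2^2-z_3^2)$.

**Lemma 9** *There are a quadratic form $F$ and constants $C_0,\gamma>0$ such that $F+C_0(|g_1|+|g_2|)\ge0$, and $f(z)=F(\hat z)$ has the following property. If $s\ge C$, $R\ge s^4$, and $V$ is a vector-valued trigonometric polynomial of degree at most $s$ in each of three variables, then*

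$$\max_\theta\big|f(R\sin\theta_1,R\sin\theta_2,R\sin\theta_3)-|V(\theta)|^2\big|\ge2\gamma.$$

*Proof* Put $a_i=|u_i-z_i|$, $t=|z_3|$ and $F_0=2a_1^2+2a_2^2+5t^2+u_1u_2$. We show that $F_0\ge0$ when $g_1=g_2=0$. If $w_0=0$, then $|u_i|\le a_i+t$. Otherwise we may assume $w_0=1$ and $u_1<0<u_2$. Then $|u_1|\le\min\{t^2,a_1+t\}$, and $u_2\le a_2+\sqrt{u_2+t^2}$ gives $u_2\le1+2(a_2+t)$. In both cases

$$|u_1u_2|\le t^2+2(a_1+t)(a_2+t)\le2a_1^2+2a_2^2+5t^2.$$

The quartic $F_0(\hat z)$ is not a sum of squares, by the following form of Hilbert's argument. Its leading part vanishes at $(\pm1,\pm1,1)$, so no squared quadratic could contain $z_1z_2$. Each would vanish at $(0,0,0)$, $(1,0,0)$ and $(0,1,0)$, and hence at $(1,1,0)$, where the quartic equals 1.

The cone of sums of squares of quadratics is closed. So $F=F_0+\gamma'|w|^2$, with $\gamma'>0$ small, gives an $f$ at uniform distance $3\gamma>0$ from this cone on $[-1,1]^3$. Compactness gives $C_0$.

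If the last assertion fails, then $|V|=O(R^2)$. By Bernstein's inequality its third derivatives are $O(s^3R^2)$. Thus on $[-1,1]^3$, $V(z/R)$ is bounded and within $O(s^3/R)$ of a vector of quadratics. This puts $f$ within $2\gamma+O(1/s)$ of the cone, a contradiction. ∎

Now let $k=4s+1$ and $0<h\le1/2$. A *frame* $\alpha=(a,O)$ is drawn uniformly from $[-\frac12,\frac12]^k\times O(2s+1)$. For a function $\Psi$ on $\mathbb R^k=\mathbb R^{2s+1}\times\mathbb R^{2s}$ put

$$\psi_\alpha(t)=\int_{[-1/2,1/2]^{2s}}\Psi\big(a+(O(t,\xi),\xi)\big)\,d\xi,\qquad(T_\alpha\Psi)(\theta)=\psi_\alpha(h\sin\theta).$$

Only points of the ball $\Omega$ of radius $\sqrt k$ occur in $T_\alpha\Psi$. Matrix-valued $L^2$-norms use $\|\cdot\|_2$ and normalized measure in $\theta$.

**Lemma 10** *Let $B$ be a Borel map from $\Omega^3$ to the positive semidefinite matrices of order at most $N$, with $\operatorname{tr}B\le N$. There are frames $\alpha_1,\alpha_2,\alpha_3$, one for each argument, and a matrix trigonometric polynomial $V$ with frequencies in $\{0,\dots,s-1\}^3$ such that*

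$$\|T_{\alpha_1}T_{\alpha_2}T_{\alpha_3}B-V^*V\|_{L^2}\le C^s(s!)^{-1/2}h^sN^{5/2}.$$

*Proof* First let $\Psi\succeq0$ be a smooth compactly supported Hermitian function of order $N'$. Let $\chi$ be the Fourier transform of the unit cube in $\mathbb R^{2s}$. As a function of $a\in\mathbb R^k$, the derivative $\psi_\alpha^{(s)}(t)$ is obtained from $\Psi$ by a Fourier multiplier. At frequency $(\omega',\omega'')$ its modulus is $|\rho v_0|^s|\chi(\rho v+\omega'')|$, where $\rho=|\omega'|$ and $O^\top\omega'=\rho(v_0,v)$.

The point $(v_0,v)$ is uniform on $S^{2s}$, so $v$ has density $2/(|S^{2s}||v_0|)$ on the unit ball. The mean square of the multiplier is therefore at most

$$\frac{2\rho^{2s}}{|S^{2s}|}\int_{\mathbb R^{2s}}|\chi(\rho v+\omega'')|^2dv=\frac{2(2\pi)^{2s}}{|S^{2s}|}\le(4\pi)^ss!\,.$$

Let $e_\alpha$ be the maximal error on $[-h,h]$ of the Taylor polynomial of $\psi_\alpha$ of degree $s-1$. Plancherel's theorem and the integral remainder give

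$$(\mathbb Ee_\alpha^2)^{1/2}\le\eta\|\Psi\|_{L^2},\qquad\eta=C^s(s!)^{-1/2}h^s.$$

Adding $e_\alpha I$ makes that polynomial positive semidefinite on $[-h,h]$. So $T_\alpha\Psi$ has root mean square distance at most $2\sqrt{N'}\eta\|\Psi\|_{L^2}$ from the cone of positive semidefinite trigonometric polynomials of degree less than $s$. Also $\mathbb E\|T_\alpha\Psi\|_{L^2}^2\le\|\Psi\|_{L^2}^2$ by Jensen's inequality. By density, both estimates hold for all positive semidefinite $\Psi\in L^2$.

By (FR), the nearest point of the cone is $U(\theta)^*\Gamma_\alpha U(\theta)$, where $U=(e^{ij\theta})_{0\le j<s}\otimes I$ and $\Gamma_\alpha\succeq0$ has order $sN'$. Choose $\Gamma_\alpha$ as a semialgebraic function of that point. Projection onto a cone does not increase the norm, so

$$\|\Gamma_\alpha\|_2\le\operatorname{tr}\Gamma_\alpha\le\sqrt{N'}\|T_\alpha\Psi\|_{L^2}.$$

Extend $B$ by zero and apply this construction in its first argument. The resulting Gram matrix is a positive semidefinite Borel function of $\alpha_1$ and the other two arguments. Apply the construction to it in the second argument, and then once more in the third. A square root of the last Gram matrix gives $V$. Each of the three errors has root mean square at most $\operatorname{poly}(s)\eta N^{3/2}\|B\|_{L^2}$, and $\|B\|_{L^2}\le N\operatorname{vol}(\Omega)^{3/2}\le C^sN$. Some triple of frames does no worse than the mean. ∎

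For $\beta=(\beta',\beta'')\in\mathbb R^{2s+1}\times\mathbb R^{2s}$ let $J(\beta)=|\beta'|^2-|\beta''|^2$. On the space of $x=(x_0,\beta_1,\beta_2,\beta_3,u_1,u_2)$, of dimension $D=12s+6$, define the pair

$$G_i(x)=x_0u_i-J(\beta_i)+J(\beta_3),\qquad i=1,2.$$

**Lemma 11** *If $s\ge C$ and $h\le s^{-4}$, every $h^{12}$-relaxation $\mathcal R$ of $G$ has size $N\ge h^{-s/3}$.*

*Proof* For three frames $\alpha_j=(a_j,O_j)$ put

$$(t_j,\xi_j,\xi_j')=\operatorname{diag}(O_j^\top,I)(\beta_j-x_0a_j),\qquad\tilde u_i=u_i-l_i+l_3,$$

where $l_j=2J(a_j,\beta_j)-x_0J(a_j)$. This substitution preserves $G$ and has norm $O(s)$. With $w=(x_0,t/h^2,\tilde u/h^4)$ and $e_j=\langle\xi_j-\xi_j',\xi_j+\xi_j'\rangle$ we have $h^4g_i(w)=G_i(x)+e_i-e_3$. By Lemma 9,

$$Q_\alpha(x):=F(w)+C_0\sum_j\big(h^{-10}|\xi_j-\xi_j'|^2+h^2|\xi_j+\xi_j'|^2\big)\ge-2C_0h^{-4}|G(x)|.$$

Since $\|Q_\alpha\|=O(s^2h^{-10})$, it follows that $\langle Q_\alpha+hI,Y\rangle\ge0$ on $\mathcal R$.

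For $\beta\in\Omega^3$ let $x(\beta)$ be the corresponding zero of $G$ with $x_0=1$. It has norm $O(s)$. By (Fa) and scaling,

$$\Sigma_\alpha(\beta):=Q_\alpha(x(\beta))+h|x(\beta)|^2=\langle A_\alpha,B(\beta)\rangle\in[0,h^{-12}].$$

We rescale the factors, as in [7]. Compress them to the span of the ranges of the $A_\alpha$, which makes $B$ bounded, and then to the span of the ranges of the $B(\beta)$. By a congruence, let $I$ maximize the determinant on the closed convex hull of the $B(\beta)$. Then $\operatorname{tr}A_\alpha\le h^{-12}$, and first-order optimality gives $\operatorname{tr}B\le N+1$.

Choose the frames by Lemma 10. At the points over which we average, $\xi_j=\xi_j'$ and $w=\hat z$ with $z_j=h^{-1}\sin\theta_j$. Thus $T_{\alpha_1}T_{\alpha_2}T_{\alpha_3}\Sigma_\alpha$ is within $O(s^2h)\le\gamma$ of $f(z)$. By Lemma 9 its uniform distance from $\|VA_\alpha^{1/2}\|_2^2$ is at least $\gamma$. Both are trigonometric polynomials of degree at most $s$ in each variable, so this distance is at most $(2s+1)^{3/2}$ times their $L^2$-distance. Therefore

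$$\gamma\le C^s(s!)^{-1/2}h^{s-12}(N+1)^{5/2},$$

which proves the claim for large $s$. ∎

### 2.4 Arbitrary pairs

Theorem 8 and Lemma 11 combine as follows.

**Theorem 12** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for every normalized pair $P$ on $\mathbb R^n$ with $n\ge3$ and $Z_0\ne\emptyset$, and for every $0<\varepsilon\le\varepsilon_0$.*

(i) *$P$ has an $\varepsilon$-relaxation of size at most $(n/\varepsilon)^{Cr(\varepsilon^3)}\exp(C\log^{12}(n/\varepsilon))$.*

(ii) *If $r(\varepsilon^{1/4})\ge C$, every $\varepsilon$-relaxation of $P$ has size at least $\varepsilon^{-c\min\{r(\varepsilon^{1/4}),\,\varepsilon^{-c}\}}$.*

*Proof* (i) Let $\kappa=\varepsilon^3$ and $r=r(\kappa)\le n/2$. Rotate the pair so that $P_1$ attains the minimum defining $r$. Split $x=(u,v)$ along its eigenspaces, with $u\in\mathbb R^r$, so that $P_1(x)=-P_-(u)+P_+(v)$, $P_-\succeq\kappa I$ and $W=P_++2\kappa I\succ\kappa I$. For $|u|\le1$ and unit $y\in\mathbb R^{n-r}$ put

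$$\varphi_u(y)=\Big(u,\sqrt{P_-(u)+2\kappa(1-|u|^2)}\;W^{-1/2}y\Big).$$

Every point of $Z_0$ has this form, and $P_1(\varphi_u(y))=2\kappa(1-|\varphi_u(y)|^2)$. The radicand is at least $\kappa$, so $\varphi_u$ is $\operatorname{poly}(1/\kappa)$-Lipschitz in $u$.

Let $\eta=(n/\varepsilon)^{-C'}$ with $C'$ large. There is a net of $(n/\varepsilon)^{O(r)}$ points $u$ whose images $\varphi_u(S)$ come within $\eta/3$ of every point of $Z_0$. Take $\mathcal M$ from Theorem 8 with $M=\varepsilon^{-5}$, and define

$$\mathcal R_0=\operatorname{conv}\bigcup_u\big\{\mathcal L(\varphi_u\varphi_u^\top):\mathcal L\in\mathcal M,\ \mathcal L((P_2\circ\varphi_u)^2)\le\eta^2\big\}.$$

The trace-one section $\mathcal R$ of $\mathcal R_0+\eta\mathbb B$ contains all $xx^\top$ with $x\in Z_0$. It has the stated size, since $\mathbb B$ has size $O(n)$. For $Q'$ as in (1),

$$Q'\circ\varphi_u+4\varepsilon^2(1+|\varphi_u|^2)+|2\varepsilon^{-1}P_2\circ\varphi_u|\ge0\quad\text{on }S.$$

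So (2) gives $\langle Q',Y\rangle\ge-O(\varepsilon^2)\ge-\varepsilon$ on $\mathcal R$.

(ii) Let $\kappa=\varepsilon^{1/4}$ and $s=\lfloor\min\{r(\kappa)/80,\varepsilon^{-1/432}\}\rfloor$. Then $r(\kappa)\ge6D$. On a subspace of codimension less than $6D$, every $P_\phi$ takes a value at least $\kappa$ at some unit vector. By (Br), the values of $P$ on the unit sphere of that subspace cover the disc of radius $\kappa$.

Write $G_i(x)=\sum_{j=1}^D\lambda_{ij}\langle b_{ij},x\rangle^2$ in an orthonormal eigenbasis, with $|\lambda_{ij}|\le1$. Choose successively $2D$ unit vectors $v_{ij}$, orthogonal with respect to $I$, $P_1$ and $P_2$, such that $P(v_{1j})=(\kappa\lambda_{1j},0)$ and $P(v_{2j})=(0,\kappa\lambda_{2j})$. The isometry $Ex=2^{-1/2}\sum_{i,j}\langle b_{ij},x\rangle v_{ij}$ satisfies $P(Ex)=\frac\kappa2G(x)$.

Given an $\varepsilon$-relaxation $\mathcal R$ of $P$, put $\mathcal R'=\{X:EXE^\top\in\mathcal R\}$. This set has no larger size and contains the unit zeros of $G$ as rank-one matrices. For $X\in\mathcal R'$ there is a finitely supported random $v\in Z_\varepsilon$ with $EXE^\top\in\mathbb Evv^\top+\varepsilon\mathbb B$. For $x=E^\top v$ we get $X\in\mathbb Exx^\top+\varepsilon\mathbb B$ and $\mathbb E|v-Ex|^2\le\varepsilon$. Hence

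$$\mathbb E|G(x)|\le\frac2\kappa(\varepsilon+2\sqrt\varepsilon)\le6\varepsilon^{1/4}.$$

By Lemma 2, $\mathcal R'$ is an $\varepsilon^{1/9}$-relaxation of $G$. Apply Lemma 11 with $h=\varepsilon^{1/108}$. ∎

**Corollary 13** *A family of pairs as in Theorem 12 has $\varepsilon$-relaxations of size $\exp(\log^{O(1)}(n/\varepsilon))$ for all $\varepsilon\le\varepsilon_0$ if and only if $r(\varepsilon)\le\log^{O(1)}(n/\varepsilon)$ for all $\varepsilon\le\varepsilon_0$. The constants are uniform over the family.*

*Proof* Sufficiency is (i). For necessity apply (ii) at accuracy $(\varepsilon/n)^{C'}$ with $C'=\max\{4,1/c\}$. ∎

## 3 Relations with representation results for one constraint

We now return to the sets $\operatorname{Feas}^+(K)$ of [12,25].

### 3.1 Optimization over two ellipsoids

**Corollary 14** *Let $g$ be a quadratic with $\|g\|\le1$, and put $K_t=\{x\in\mathbb R^n:|x|\le1,\ g(x)\le t\}$. If $K_0\neq\emptyset$ and $0<\varepsilon\le\varepsilon_0$, there is a set $\mathcal F$ of size $\exp(O(\log^{12}(n/\varepsilon)))$ with*

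$$\operatorname{Feas}^+(K_0)\subseteq\mathcal F\subseteq\operatorname{Feas}^+(K_\varepsilon)+\varepsilon\mathbb B.$$

*Proof* Regard the ball as the projection of the sphere in $\mathbb R^{n+1}$. Take $\mathcal M$ for that sphere with $M=\varepsilon^{-2}$, and let $\eta=(n/\varepsilon)^{-C'}$ with $C'$ large. Let $\mathcal F$ be the convex hull of the matrices $\mathcal L\big(\binom1x\binom1x^\top\big)$, where $\mathcal L\in\mathcal M$ and $\mathcal L((g+t)^2)\le\eta^2$ for some $t\in\eta\mathbb Z\cap[0,3]$. The first inclusion and the size bound are immediate.

If $\|Q\|\le3$ and $Q\ge0$ on $K_\varepsilon$, then $Q+6\varepsilon^{-1}|g+t|\ge0$ on the ball. By (2), the linearization of $Q$ is at least $-\varepsilon$ on $\mathcal F$. Separation gives the second inclusion. ∎

*Remark 15* Suppose $g$ is convex and $g\le-\sigma<0$ at some point of the ball. Moving toward that point shows that $K_\varepsilon$ lies within distance $2\varepsilon/\sigma$ of $K_0$. Then $\mathcal F$ approximates $\operatorname{Feas}^+(K_0)$ itself within $O(\varepsilon/\sigma)$.

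### 3.2 Optimization over products of balls

Let $K$ be the product of $m$ unit balls of $\mathbb R^n$. Let $N_m(n,\varepsilon)$ be the least size of a set between $\operatorname{Feas}^+(K)$ and $\operatorname{Feas}^+(K)+\varepsilon\mathbb B$. The one-constraint result gives $N_1(n,0)\le n+2$. The case $m=2$ is the problem studied in [10, Section 4.1].

**Corollary 16** *For $n\ge C$ and sufficiently small $\varepsilon>0$,*

$$N_2(n,\varepsilon)\le\exp\big(C\log^{12}(n/\varepsilon)\big),\qquad\varepsilon^{-c\min\{n,\,\varepsilon^{-c}\}}\le N_3(n,\varepsilon)\le\varepsilon^{-Cn}.$$

*Proof* For $m=2$, $K$ is a linear image of the set of $(u,v)\in S\subset\mathbb R^{n+1}\times\mathbb R^{n+1}$ with $q=|u|^2-|v|^2=0$. Every point of $S$ is within $O(|q|)$ of this set. So a quadratic $Q$ of norm $O(1)$ that is nonnegative on it satisfies $Q+C|q|\ge0$ on $S$. Use Theorem 8 with the equation $\mathcal L(q^2)=0$.

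For $m=3$ the upper bound comes from a net of $K$. For the lower bound take $P_1=\frac12\operatorname{diag}(I,0,-I)$ and $P_2=\frac12\operatorname{diag}(0,I,-I)$. This pair is normalized, $r(1/6)\ge n$, and $|P(x)|\le3-|x|^2$ on $K$. From an approximating set keep the second-moment blocks $X$ of trace 3. By Lemma 2 the matrices $X/3$ form a $2\sqrt\varepsilon$-relaxation of $P$, so Theorem 12(ii) applies. ∎

Each single quadratic program over three balls is nevertheless solvable to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ [5].

## 4 Conclusions

The semidefinite reformulation for one quadratic constraint extends to a ball with one further constraint, at the price of an additive tolerance and quasi-polynomial size. For two homogeneous equations, such relaxations exist exactly when, at each tolerance, some member of the pencil has only polylogarithmically many significantly negative eigenvalues. For three high-dimensional balls and $\varepsilon\le n^{-C}$, no semidefinite relaxation improves on a grid by more than a constant factor in the exponent.

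We have not optimized the exponent 12. Whether the CDT problem has objective-independent relaxations of size polynomial in $n$ and $1/\varepsilon$ is not decided here.

## References

1. Ai, W., Zhang, S.: Strong duality for the CDT subproblem: a necessary and sufficient condition. SIAM J. Optim. **19**, 1735–1756 (2009)
2. Andoni, A., Razenshteyn, I.: Optimal data-dependent hashing for approximate near neighbors. In: Proc. STOC (2015)
3. Anstreicher, K.M.: Kronecker product constraints with an application to the two-trust-region subproblem. SIAM J. Optim. **27**, 368–378 (2017)
4. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: Proc. FOCS (2011)
5. Bienstock, D.: A note on polynomial solvability of the CDT problem. SIAM J. Optim. **26**, 488–498 (2016)
6. Brickman, L.: On the field of values of a matrix. Proc. Am. Math. Soc. **12**, 61–66 (1961)
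7. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199 (2015)
8. Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. Math. Program. **120**, 479–495 (2009)
9. Burer, S., Anstreicher, K.M.: Second-order-cone constraints for extended trust-region subproblems. SIAM J. Optim. **23**, 432–451 (2013)
10. Burer, S., Anstreicher, K.M.: Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017 (2026)
11. Dickinson, P.J.C., Eichfelder, G., Povh, J.: Erratum to: On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. Optim. Lett. **7**, 1387–1397 (2013)
12. Eichfelder, G., Povh, J.: On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. Optim. Lett. **7**, 1373–1386 (2013)
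13. Gharibian, S., Hecht, C., Rudolph, D.: Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033 (2026)
14. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
15. Kailath, T., Sayed, A.H.: Displacement structure: theory and applications. SIAM Rev. **37**, 297–386 (1995)
16. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
17. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
18. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. STOC (2015)
19. Moré, J.J.: Generalizations of the trust region problem. Optim. Methods Softw. **2**, 189–209 (1993)
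20. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
21. Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
22. Popescu, G.: Poisson transforms on some $C^*$-algebras generated by isometries. J. Funct. Anal. **161**, 27–61 (1999)
23. Rosenblum, M.: Vectorial Toeplitz operators and the Fejér–Riesz theorem. J. Math. Anal. Appl. **23**, 139–147 (1968)
24. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
25. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)
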